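# Entanglement production at finite temperature and an angle criterion for fermionic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a bipartite fermionic Gaussian state of full rank, with any finite number of modes, is entangled. The answer depends on one angle $\Theta$, computed from one-body data. Under the parity superselection rule, a single copy is separable if and only if $\Theta\le\pi/2$. As a state of two blocks of Jordan–Wigner spins, it is separable if and only if $\Theta\le\pi/4$. In both cases a positive partial transpose is necessary and sufficient. For number-conserving states under charge superselection, we prove separability for $\Theta\le\pi/2$ and entanglement for $\Theta\ge j_0\simeq2.405$, the first zero of the Bessel function $J_0$. Both constants are optimal, and we locate the threshold exactly for identical channels and asymptotically for weak ones. For a noninteracting two-terminal conductor at a single energy, the critical temperature under charge superselection is $k_BT_c\sim(eV/j_0)\sum_j\sqrt{\tau_j(1-\tau_j)}$ when this sum over transmission eigenvalues is large. If one lead of a chaotic cavity is ideal and infinitely wide, opacity $1/\sqrt2$ in the other lead gives the highest $T_c$ possible for its channel number.

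---

The first thing to ask of a noisy source of quantum states is whether its output is entangled. The general problem is NP-hard [1], and the simplest test, positivity of the partial transpose (PPT) [2], is necessary for separability but usually not sufficient. Physical families of states for which the question can be settled are therefore valuable. The best known is that of bosonic Gaussian states, where a complete criterion exists [3], although PPT is already insufficient with two modes per side [4].

The fermionic version of the problem arises in mesoscopic conductors, where elastic scattering entangles noninteracting electrons [5]. A chaotic quantum dot with two-channel leads is one such entangler [6]. For ideal contacts, the distribution of its concurrence $\mathcal C$ was found in [7], and the joint distribution with the squared norm $\mathcal N$ of the entangled component in [8]. Villamaina and Vivo [9] gave one contact an opacity $\gamma$ (see also [10]). They found that the mean concurrence is largest in the opaque limit, where nothing is transmitted, and obtained a nontrivial optimal opacity by imposing a minimal detectable norm. They asked how general this picture is when both leads are non-ideal or carry more channels.

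These calculations are at zero temperature, where the emitted state is pure and the cut-off has to be supplied by hand. Thermal noise supplies an intrinsic cut-off, because it eventually makes the state separable. Beenakker found the critical temperature of a spin-degenerate single-mode conductor [11], and two-particle entanglement at finite temperature was studied further in [12]. With more channels the problem no longer reduces to two qubits, and one must decide the separability of a mixed fermionic Gaussian state.

Bañuls, Cirac and Wolf [13] classified the notions of fermionic separability and characterized them for one mode per side. The strictest notion, preparability by local operations that respect parity, admits only those Gaussian states that are products [14]. It does not say whether local measurements on one copy can reveal entanglement. For that question, and for ordinary separability in Fock space, we know of no earlier criterion for arbitrary mode numbers. One obstacle is that the partial transpose of a Gaussian state is in general a combination of two Gaussian operators [15].

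This Letter answers both questions for every Gaussian state of full rank. It then treats the stronger restriction imposed by charge conservation, and applies the results to non-ideal cavities with many channels. We begin with the setting. All proofs are in the Supplemental Material.

Two parties $A$ and $B$ hold $n_A,n_B\ge1$ fermionic modes, and $n=\min(n_A,n_B)$. The Jordan–Wigner transformation, with the modes of $A$ listed first, identifies Fock space with $\mathcal H_A\otimes\mathcal H_B$. In terms of Majorana operators $c_k$, with $c_k^2=1$, a Gaussian state of full rank is
$$\rho\propto\exp\Big(\tfrac14\sum_{k,l}H_{kl}c_kc_l\Big),\qquad H=H^\dagger=-H^T. \tag{1}$$
This includes all Gibbs states of quadratic Hamiltonians at positive temperature, with or without pairing, and their restrictions to subsets of modes.

Let $N_A$ be the particle number of $A$ and $P_A=(-1)^{N_A}$, and similarly for $B$. Local observables commute with the local parities, so the parties effectively share
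$$\rho_P=\tfrac12(\rho+P_A\rho P_A). \tag{2}$$
Suppose that $\rho$ conserves the total number and the parties have no superconducting phase reference. Then coherences between different local charges are also inaccessible [11,16], and they share
$$\rho_Q=\int_0^{2\pi}\frac{d\varphi}{2\pi}\,e^{\mathrm i\varphi N_A}\rho\,e^{-\mathrm i\varphi N_A}. \tag{3}$$
Separability of $\rho$ implies that of $\rho_P$, which implies that of $\rho_Q$. The first two properties define the classes $\mathcal S2'_\pi$ and $[\mathcal S2_\pi]$ of [13].

For a positive definite matrix $M$ with blocks labelled by $A$ and $B$, the singular values of $M_{AA}^{-1/2}M_{AB}M_{BB}^{-1/2}$ lie in $[0,1)$. We call their arcsines the *angles* of $M$, and define
$$\Theta(\rho)=\tfrac12\,\big(\text{sum of the }2n\text{ angles of }e^H\big). \tag{4}$$
Computing $\Theta$ involves only matrices of size $2(n_A+n_B)$. Our first main result is the following.

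**Theorem 1.** *For every Gaussian state $\rho$ of full rank,*
$$\rho_P\text{ is separable}\iff\rho_P\text{ is PPT}\iff\Theta\le\pi/2, \tag{5}$$
$$\rho\text{ is separable}\iff\rho\text{ is PPT}\iff\Theta\le\pi/4. \tag{6}$$

The proof gives the separable decomposition explicitly. After local filtering, $\rho_P$ is an average of sign-flipped copies of one product of Gaussian operators. The factors of this product remain positive until $\Theta$ reaches $\pi/2$, exactly where the partial transpose stops being positive.

In contrast with the bosonic case, this family thus contains no PPT entangled states. Equation (6) also applies directly to spins. The Gibbs state of a finite open XY or transverse-field Ising chain has the form (1), for arbitrary site-dependent couplings and transverse fields. Hence (6) decides exactly whether it is entangled across any given bond (for witnesses of thermal entanglement in such chains, see [17]). Finally, $\Theta$ adds over independent fermionic systems. If $\Theta>0$, then $M$ copies of $\rho$, processed jointly under the parity rule, are entangled precisely when $M>\pi/(2\Theta)$.

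We turn to charge superselection. A number-conserving Gaussian state of full rank is $\rho\propto\exp\sum h_{kl}f_k^\dagger f_l$, where the $f_k$ are annihilation operators and $h$ is Hermitian. If $\alpha_1,\dots,\alpha_n$ are the angles of $X=e^h$, then $\Theta=\sum_j\alpha_j$. For $n\ge2$, let $\alpha_n^\star$ be the smallest positive solution of
$$P^{(0,\,n-2r)}_{r}(\cos2\alpha)=0,\qquad r=\lfloor n/2\rfloor, \tag{7}$$
where $P_r^{(a,b)}$ is a Jacobi polynomial. For example, $\alpha_2^\star=\pi/4$ and $\sin^2\alpha_3^\star=1/3$. Our second main result reads as follows.

**Theorem 2.** *Let $\rho$ be a number-conserving Gaussian state of full rank.*

*(a) $\rho_Q$ is separable if $\Theta\le\pi/2$, and is not PPT if $\Theta\ge j_0$. For $n=2$ it is not PPT as soon as $\Theta>\pi/2$.*

*(b) If $n\ge2$ and all angles equal $\alpha$, then $\rho_Q$ is separable $\iff$ $\rho_Q$ is PPT $\iff$ $\alpha\le\alpha_n^\star$.*

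*(c) For every $x_0<j_0$ there is $\eta>0$, independent of the mode numbers, such that $\rho_Q$ is separable whenever $\Theta\le x_0$ and $\max_j\alpha_j\le\eta$.*

The case $n=2$ and part (c) show that neither constant in (a) can be improved.

Now consider a noninteracting conductor between two reservoirs at temperature $T>0$, with bias $eV>0$. The narrower lead has $n\ge2$ channels, and the transmission eigenvalues are $\tau_1,\dots,\tau_n$. Party $A$ receives the outgoing channels of the left lead at one energy, and $B$ those of the right lead. The angles do not depend on this energy:
$$\tan\alpha_j=2\sqrt{\tau_j(1-\tau_j)}\,\sinh\frac{eV}{2k_BT}. \tag{8}$$
For any scattering matrix, $\rho_P$ is therefore entangled exactly when
$$\sum_{j=1}^n\arctan\Big[2\sqrt{\tau_j(1-\tau_j)}\,\sinh\frac{eV}{2k_BT}\Big]>\frac\pi2 . \tag{9}$$
For two channels this also decides $\rho_Q$. In terms of the zero-temperature quantities of [9], which obey $\mathcal{NC}=2\sqrt{\tau_1(1-\tau_1)\tau_2(1-\tau_2)}$, it reads
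$$2\,\mathcal N\mathcal C\,\sinh^2\frac{eV}{2k_BT}>1. \tag{10}$$
The thermal cut-off thus acts on the product of norm and concurrence. At $\tau_1=\tau_2$, Eq. (10) reproduces the critical temperature of [11].

**Corollary 3.** *In this setting there is a temperature $T_c\ge0$ such that $\rho_Q$ is entangled exactly for $T<T_c$. It is nondecreasing in each $\tau_j(1-\tau_j)$. Its maximum over all scatterers is attained when every $\tau_j=1/2$, and is given by*
$$\sinh\frac{eV}{2k_BT_c^{\max}}=\tan\alpha_n^\star . \tag{11}$$
*Moreover, with $\mathcal A=\sum_j\sqrt{\tau_j(1-\tau_j)}$,*
$$\frac{k_BT_c}{eV\mathcal A}\to\frac1{j_0}\qquad\text{as }\mathcal A\to\infty. \tag{12}$$

We can now optimize the opacity of a chaotic cavity by maximizing $T_c$. The barriers have transparency $1-\gamma^2$, and the ideal cavity is drawn from the circular orthogonal or unitary ensemble.

First let the left lead have $n$ channels and opacity $\gamma$, and let the right lead be ideal with $n_R\ge n$ channels. Then $T_c\to0$ almost surely as $\gamma\to1$, so the opaque limit is useless at any positive temperature. If instead $n_R\to\infty$ at fixed $n$ and $0<\gamma<1$, then $T_c$ converges in probability to the solution of
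$$2\gamma\sqrt{1-\gamma^2}\,\sinh\frac{eV}{2k_BT_c}=\tan\alpha_n^\star. \tag{13}$$
The optimal opacity in this limit is $\gamma^\star=1/\sqrt2$, and it attains the absolute bound (11).

Next let both leads have $n$ channels and the same opacity $\gamma$. The known eigenvalue density [18] gives the ensemble average
$$\lim_{n\to\infty}\frac{k_B\overline{T_c}}{n\,eV}=\frac{(1-\gamma^4)\operatorname{artanh}(\gamma^2)}{\pi j_0\,\gamma^2}. \tag{14}$$
This decreases from $1/(\pi j_0)$ to zero, so among these symmetric devices ideal contacts are best.

To summarize, one angle decides the separability of a full-rank fermionic Gaussian state, both under parity superselection and in the spin representation. Under charge superselection, the threshold for that angle lies between the sharp limits $\pi/2$ and $j_0$. For a many-channel cavity with identical contacts, this yields a critical temperature proportional to the channel number.

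Some questions remain open. We have not determined the exact charge threshold for $n\ge3$ unequal angles with $\pi/2<\Theta<j_0$, nor whether PPT is always sufficient there. Our results also concern only the presence of entanglement. They do not give its amount or say whether it can be distilled.

---

# Supplemental Material

Section I reduces a Gaussian state to a normal form. Section II constructs the separable decomposition and proves Theorem 1. Section III proves Theorem 2, and Section IV derives the statements about conductors.

States are not normalized. An operator is separable if it is a sum of tensor products of positive semidefinite operators. A *local filter* is a map $\rho\mapsto F\rho F^\dagger$ with $F=F_A\otimes F_B$ invertible. It preserves separability and PPT in both directions. For indexed numbers or operators $z_j$, we write $z_I$ for the product over $j\in I$ in increasing order. A *Clifford family* is a set of mutually anticommuting Hermitian operators that square to one.

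## I. Normal form under local filters

The following lemma is an instance of Mostow's decomposition [19]. Related normal forms appear in [14,20].

**Lemma 1.** *Let $2\theta_1,\dots,2\theta_d$ be the angles of $e^H$, where $d=2n$, and put $s_\mu=\tan\theta_\mu$. A local filter commuting with $P_A$ and $P_B$ maps $\rho$ to*
$$\rho_0=\prod_{\mu=1}^d(1+s_\mu g_\mu),\qquad g_\mu=\xi_\mu\otimes\eta_\mu, \tag{15}$$
*where $\{P_A,\xi_1,\dots,\xi_d\}$ and $\{P_B,\eta_1,\dots,\eta_d\}$ are Clifford families.*

*Proof.* The matrix $R=e^H$ is positive and satisfies $R^T=R^{-1}$. Let $\varsigma=1_A\oplus(-1_B)$, and let $D$ be the unique positive solution of
$$DR^{-1}D=\varsigma R\varsigma,$$
that is, the geometric mean of $R$ and $\varsigma R\varsigma$. Both $\varsigma D\varsigma$ and $(D^T)^{-1}$ solve the same equation. Hence $D$ is block diagonal and $D^T=D^{-1}$.

It follows that $R_0=D^{-1/2}RD^{-1/2}$ satisfies $\varsigma R_0\varsigma=R_0^{-1}=R_0^T$. So $Z=\frac12\log D$ and $Y=\log R_0$ are Hermitian and antisymmetric, $Z$ is block diagonal, $Y$ is block off-diagonal, and $e^H=e^Ze^Ye^Z$.

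For antisymmetric $M$ put $\widehat M=\frac14\sum M_{kl}c_kc_l$. Since $[\widehat M,c_l]=\sum_kc_kM_{kl}$, conjugation by $e^{\widehat M}$ acts on the span of the Majorana operators as $e^M$. These operators generate the full matrix algebra. Therefore $e^{\widehat H}$ is a multiple of $e^{\widehat Z}e^{\widehat Y}e^{\widehat Z}$, necessarily a positive one. The operator $e^{-\widehat Z}$ is a product of even operators on the two sides and, suitably scaled, is the required filter.

The Majorana operators of $A$ and $B$ have the forms $\chi_\mu\otimes1$ and $P_A\otimes\eta_\mu$. Write $Y_{AB}=\mathrm ib$ with $b$ real, and rotate each family by a real orthogonal matrix so that $b$ is diagonal, with entries $b_\mu\ge0$. Then $\widehat Y=\frac12\sum b_\mu g_\mu$ with $\xi_\mu=\mathrm i\chi_\mu P_A$. The $g_\mu$ are commuting involutions, so (15) holds with $s_\mu=\tanh(b_\mu/2)$.

Angles are invariant under block diagonal congruence, and those of $e^Y$ have sines $\tanh b_\mu=2s_\mu/(1+s_\mu^2)$. Hence $s_\mu=\tan\theta_\mu$. ∎

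Note that $0\le\theta_\mu<\pi/4$ and $\Theta=\sum_\mu\theta_\mu$.

For number-conserving states, let $\Lambda(X)$ be the operator that acts as $X^{\wedge k}$ on $k$-particle states, so that $\rho\propto\Lambda(X)$. We use the standard identities
$$\Lambda(X)\Lambda(X')=\Lambda(XX'),\quad\operatorname{tr}\Lambda(X)=\det(1+X),\quad\Lambda(1+M)={:}\,e^{\sum M_{kl}f_k^\dagger f_l}\,{:}, \tag{16}$$
where the colons denote normal ordering. A block diagonal congruence brings $X$ to
$$\bigoplus_{j=1}^n\begin{pmatrix}1&\kappa_j\\\kappa_j&1\end{pmatrix}\oplus1,\qquad\kappa_j=\sin\alpha_j. \tag{17}$$
On Fock space this is a local filter commuting with $N_A$ and $N_B$. The last summand describes uncoupled, maximally mixed modes, which affect neither separability nor PPT.

In the basis of creation and annihilation operators, $e^H$ is $X\oplus(X^T)^{-1}$. By (17) both summands have the same angles, so $\Theta=\sum_j\alpha_j$.

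## II. Separable decomposition and the angle criterion

**Lemma 2.** *Let $\{\xi_\mu\}$ and $\{\eta_\mu\}$ be Clifford families of the same size $d$, and put $g_\mu=\xi_\mu\otimes\eta_\mu$. If $s_\mu\ge0$ and $\sum_\mu\arctan s_\mu\le\pi/2$, then*
$$\sigma=\sum_{|I|\ \mathrm{even}}s_I\,g_I$$
*is separable.*

*Proof.* Define the real antisymmetric matrix
$$W_{\mu\nu}=\sqrt{s_\mu s_\nu}\,\operatorname{sgn}(\nu-\mu). \tag{18}$$
In every even size, the matrix $\operatorname{sgn}(\nu-\mu)$ has Pfaffian one [21]. This follows by induction, since expansion along the first row gives $1-1+\dots+1$. So for $|I|$ even, the principal submatrix $W[I]$ has Pfaffian $\sqrt{s_I}$ and determinant $s_I$.

Let $\pm\mathrm iw_k$ be the nonzero eigenvalues of $W$. Expanding in principal minors gives, for real $u$,
$$\begin{aligned}\prod_k(1-u^2w_k^2)&=\det(1+\mathrm iuW)=\operatorname{Re}\prod_\mu(1+\mathrm ius_\mu)\\&=\prod_\mu\sqrt{1+u^2s_\mu^2}\;\cos\Big(\sum_\mu\arctan us_\mu\Big).\end{aligned} \tag{19}$$
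By hypothesis this is positive for $0\le u<1$. Hence $|w_k|\le1$ for all $k$.

Now set
$$\omega_A=\sum_{|I|\ \mathrm{even}}\mathrm i^{|I|/2}\sqrt{s_I}\;\xi_I,\qquad\omega_B=\sum_{|I|\ \mathrm{even}}(-\mathrm i)^{|I|/2}\sqrt{s_I}\;\eta_I. \tag{20}$$
By the Pfaffian identity, $\omega_A$ is the exponential of $\mathrm i\sum_{\mu<\nu}W_{\mu\nu}\xi_\mu\xi_\nu$ with all products antisymmetrized. This description is covariant under real orthogonal changes of the Clifford family. In a family $\xi'$ that brings $W$ to $2\times2$ blocks, it gives
$$\omega_A=\prod_k\big(1+w_k\,\mathrm i\xi'_{2k-1}\xi'_{2k}\big).$$
The operators $\mathrm i\xi'_{2k-1}\xi'_{2k}$ are commuting Hermitian involutions, so $\omega_A\ge0$. Replacing $W$ by $-W$ shows that $\omega_B\ge0$.

For sets $I,I'$ of even size, conjugation by $g_\mu$ reverses the sign of $\xi_I\otimes\eta_{I'}$ if $\mu$ belongs to exactly one of them, and fixes it otherwise. Averaging over all products $g_J$ therefore leaves only the terms with $I=I'$:
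$$\sigma=2^{-d}\sum_{J\subseteq\{1,\dots,d\}}\big(\xi_J\,\omega_A\,\xi_J^\dagger\big)\otimes\big(\eta_J\,\omega_B\,\eta_J^\dagger\big). \tag{21}$$
This is a separable decomposition. ∎

*Proof of Theorem 1.* The filter of Lemma 1 commutes with the operation (2). We may therefore take $\rho=\rho_0$, and then $\rho_P=\sigma$. By Lemma 2, $\rho_P$ is separable when $\Theta\le\pi/2$.

To treat $\rho_0$ itself, introduce the larger Clifford families
$$\tilde\xi_0=P_A,\quad\tilde\xi_\mu=\mathrm i\xi_\mu P_A,\qquad\tilde\eta_0=P_B,\quad\tilde\eta_\mu=-\mathrm i\eta_\mu P_B,$$
and put $s_0=1$. Then $\tilde g_\mu=g_\mu\tilde g_0$ for $\mu\ge1$, and $\tilde g_0$ is an involution commuting with every $g_\mu$. For $I\subseteq\{1,\dots,d\}$, it follows that $\tilde g_I=g_I$ if $|I|$ is even, and $\tilde g_{\{0\}\cup I}=g_I$ if $|I|$ is odd. The operator $\sigma$ built from the larger families is thus exactly $\rho_0$. Its angle sum is $\Theta+\pi/4$, so Lemma 2 makes $\rho_0$ separable when $\Theta\le\pi/4$.

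Separability implies PPT. It remains to show that PPT fails above each threshold. Transposition reverses products, so
$$g_I^{T_B}=(-1)^{|I|(|I|-1)/2}\,g'_I,\qquad g'_\mu=\xi_\mu\otimes\eta_\mu^T.$$
The $g'_\mu$ are commuting Hermitian involutions. For nonempty $I$ we have $\operatorname{tr}\xi_I=0$, because $\xi_I$ anticommutes with $P_A$ if $|I|$ is odd, and with each of its factors if $|I|$ is even. So each projector $\prod_\mu\frac12(1+\epsilon_\mu g'_\mu)$, with $\epsilon_\mu=\pm1$, has positive trace, and every sign pattern occurs as a joint eigenvalue.

Put $\phi_\epsilon=\sum\epsilon_\mu\theta_\mu$. Since $(-1)^{k(k-1)/2}=\operatorname{Re}\mathrm i^k+\operatorname{Im}\mathrm i^k$, the eigenvalues are, up to the positive factor $\prod_\mu\sec\theta_\mu$,
$$\cos\phi_\epsilon\quad\text{for }\sigma^{T_B},\qquad\cos\phi_\epsilon+\sin\phi_\epsilon\quad\text{for }\rho_0^{T_B}. \tag{22}$$
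Flipping signs one at a time takes $\phi_\epsilon$ from $\Theta$ to $-\Theta$ in steps smaller than $\pi/2$. If $\Theta>\pi/2$, some $\phi_\epsilon$ lies in $(\pi/2,\pi]$, and $\sigma$ is not PPT. If $\Theta>\pi/4$, some $\phi_\epsilon$ lies in $(\pi/4,\pi]$, and the pattern $-\epsilon$ gives a negative eigenvalue of $\rho_0^{T_B}$. ∎

## III. Charge superselection

### Exchange expansion and monotonicity

We start from (17), with modes $a_j$ on side $A$ and $b_j$ on side $B$. For $I=\{i_1<\dots<i_m\}$ and $J=\{j_1<\dots<j_m\}$, let
$$E_{IJ}=a^\dagger_{i_1}\cdots a^\dagger_{i_m}a_{j_m}\cdots a_{j_1},$$
and use the same symbol for the corresponding operator on $\mathcal H_B$.

By (16), $\Lambda(X)={:}\prod_j(1+\kappa_ja_j^\dagger b_j)(1+\kappa_jb_j^\dagger a_j){:}$. The average (3) keeps the terms with equally many hops in the two directions. Under normal ordering, $(a_i^\dagger b_i)(b_j^\dagger a_j)=-(a_i^\dagger a_j)(b_j^\dagger b_i)$. Hence $\rho_Q$ equals
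$$\rho(\boldsymbol\kappa)=\sum_{|I|=|J|}(-1)^{|I|}\kappa_I\kappa_J\,E_{IJ}\otimes E_{JI}. \tag{23}$$

**Lemma 3.** *Decreasing any of the $\kappa_j\ge0$ preserves both separability and PPT of $\rho(\boldsymbol\kappa)$.*

*Proof.* Fix $\nu_j\in[0,1]$. Consider the one-particle isometry that sends mode $j$ of $A$ to itself with amplitude $\nu_j$, and to a new ancillary mode with amplitude $\sqrt{1-\nu_j^2}$. Its second quantization $\mathcal I$ satisfies $a_j\mathcal I=\nu_j\mathcal Ia_j$. So the completely positive map $O\mapsto\mathcal I^\dagger(O\otimes1)\mathcal I$ multiplies $E_{IJ}$ by $\nu_I\nu_J$. Applied on side $A$, it replaces each $\kappa_j$ by $\nu_j\kappa_j$ in (23). ∎

### Universal bounds: proof of part (a)

Separability for $\Theta\le\pi/2$ follows from Theorem 1. For the other statements, let $|S\rangle$ be the basis state with occupied set $S$, and put $\lambda_j=\tan\alpha_j$. In this basis $E_{JI}^T=E_{IJ}$.

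The element $\langle S'|E_{IJ}|S\rangle$ equals $\pm1$ when $I=(S'\setminus S)\cup C$ and $J=(S\setminus S')\cup C$ for some $C\subseteq S\cap S'$, and vanishes otherwise. The signs cancel between the two sides, and the sum over $C$ gives $\prod_{j\in S\cap S'}(1-\kappa_j^2)$. For the vectors $v_S=|S\rangle\otimes|S\rangle/\prod_{j\in S}\cos\alpha_j$, we obtain
$$\langle v_{S'}|\rho(\boldsymbol\kappa)^{T_B}|v_S\rangle=\delta_{|S|,|S'|}\,(-1)^{|S\setminus S'|}\,\lambda_{S\triangle S'}, \tag{24}$$
where $\triangle$ is the symmetric difference. PPT requires this matrix to be positive semidefinite.

For $n=2$, its block with $|S|=1$ has determinant $1-\lambda_1^2\lambda_2^2$. This is negative when $\alpha_1+\alpha_2>\pi/2$.

Now let $\Theta\ge j_0$. By Lemma 3 it suffices to treat $\Theta=j_0$. The sum of all entries of (24) is
$$2^n\!\int_0^{2\pi}\!\frac{d\varphi}{2\pi}\prod_j(1+\mathrm i\lambda_j\cos\varphi)=\frac{2^{n+1}}{\pi}\int_0^{\pi/2}\!G(\cos\varphi)\cos\Phi(\cos\varphi)\,d\varphi, \tag{25}$$
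where $G(u)=\prod_j\sqrt{1+\lambda_j^2u^2}$ and $\Phi(u)=\sum_j\arctan(\lambda_ju)$. Both functions increase on $[0,1]$, and $\Phi$ is strictly concave. Thus $j_0u<\Phi(u)<j_0<\pi$ for $0<u<1$.

Define $u_0$ by $\Phi(u_0)=\pi/2$. The factors $G(u)-G(u_0)$ and $\cos\Phi(u)$ have opposite signs, so
$$G(u)\cos\Phi(u)\le G(u_0)\cos\Phi(u)<G(u_0)\cos(j_0u),\qquad0<u<1.$$
Since $\frac2\pi\int_0^{\pi/2}\cos(j_0\cos\varphi)\,d\varphi=J_0(j_0)=0$, the quantity (25) is negative. ∎

### Identical channels: proof of part (b)

Let all $\kappa_j=\kappa=\sin\alpha$, and put $\lambda=\tan\alpha$. For integers $r,q\ge0$ define
$$f_{r,q}(z)=\sum_p\binom rp\binom qp(-z)^p,\qquad\psi_{r,q}(\alpha)=\cos^{r+q}\!\alpha\;f_{r,q}(\tan^2\alpha).$$
For $r\le q$ one has $\psi_{r,q}=\cos^{q-r}\!\alpha\;P_r^{(0,q-r)}(\cos2\alpha)$. So $\alpha_n^\star$ is the first zero of $\psi_\star=\psi_{\lfloor n/2\rfloor,\lceil n/2\rceil}$.

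*Step 1: location of the zeros.* The hypergeometric equation for $f_{r,q}(z)={}_2F_1(-r,-q;1;-z)$ becomes
$$(\sin2\alpha\;\psi')'+\mathcal V_{r,q}\sin2\alpha\;\psi=0,\qquad\mathcal V_{r,q}=(r+q)(r+q+2)-\frac{(r-q)^2}{\cos^2\alpha},$$
with $\psi(0)=1$. On $[0,\pi/4]$, the coefficient $\mathcal V_\star$ belonging to $\psi_\star$ dominates every $\mathcal V_{r,q}$ with $r+q\le n$. This is clear for $r+q=n$, and otherwise $\mathcal V_{r,q}\le n^2-1\le n(n+2)-2\le\mathcal V_\star$.

Suppose that such a function $\psi=\psi_{r,q}$ has its first zero at $a\le\pi/4$, while $\psi_\star>0$ on $[0,a]$. Then
$$0>\sin2a\;\psi_\star(a)\psi'(a)=\int_0^a(\mathcal V_\star-\mathcal V_{r,q})\,\psi_\star\psi\,\sin2\alpha\,d\alpha\ge0,$$
which is impossible. Taking $\psi_{1,1}=\cos2\alpha$ gives $\alpha_n^\star\le\pi/4$. The general case then gives
$$f_{r,q}(z)\ge0\qquad\text{for }r+q\le n,\quad0\le z\le\tan^2\alpha_n^\star. \tag{26}$$

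*Step 2: necessity.* The block of (24) with $|S|=r$ has constant row sum $f_{r,n-r}(\lambda^2)$. The zero $\alpha_n^\star$ is simple, by the differential equation. So for $r=\lfloor n/2\rfloor$ this row sum is negative just above $\alpha_n^\star$. By Lemma 3, PPT fails for every $\alpha>\alpha_n^\star$.

*Step 3: sufficiency.* We use Werner's idea of averaging over a symmetry group [22]. Write (23) as
$$\rho_\kappa=\sum_m(-\kappa^2)^mF_m,\qquad F_m=\sum_{|I|=|J|=m}E_{IJ}\otimes E_{JI}.$$
For $U\in U(n)$, the matrix (17) commutes with $U\oplus U$. So $\rho_\kappa$ commutes with $\Lambda(U)\otimes\Lambda(U)$ for all $\kappa$, and hence so does each $F_m$. Let $\mathcal T$ be the Haar average over conjugation by these product unitaries. We look for an operator $\Delta$, diagonal in the basis $|S\rangle\otimes|S'\rangle$, such that $\rho_\kappa=\mathcal T(\Delta)$. To each basis state attach the numbers
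$$r=|S\cap S'|,\quad q=n-|S\cup S'|,\quad d_A=|S\setminus S'|,\quad d_B=|S'\setminus S|.$$
The diagonal entries of $F_m$ are $\binom rm$.

By Pieri's rule, the sector with $N_A=a$ and $N_B=b$ is multiplicity free, with one irreducible component for each integer from $\max(0,a+b-n)$ to $\min(a,b)$. These integers are exactly the possible values of $r$ in the sector. The polynomials $\binom rm$ span all functions of these values. Counting dimensions, the $F_m$ span the invariant operators of the sector. It is therefore enough that $\rho_\kappa$ and $\Delta$ have the same trace against every $\rho_w$, $0\le w<1$, in every sector.

Put $z_2=z_Az_B(1-w^2)$. From (3) and (16),
$$\begin{aligned}\operatorname{tr}\big[z_A^{N_A}z_B^{N_B}\rho_\kappa\rho_w\big]&=\int_0^{2\pi}\!\frac{d\varphi}{2\pi}\Big[1+z_A+z_B+(1-\kappa^2)z_2+\kappa w\,(z_Ae^{-\mathrm i\varphi}+z_Be^{\mathrm i\varphi})\Big]^n\\&=\sum_m\frac{n!\,\kappa^{2m}(z_Az_B-z_2)^m}{m!^2\,(n-2m)!}\big[1+z_A+z_B+(1-\kappa^2)z_2\big]^{n-2m}.\end{aligned}$$
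The diagonal entries of $\rho_w$ are $(1-w^2)^r$. So if $\Delta$ has entries $\delta(r,q,d_A,d_B)$, then
$$\operatorname{tr}\big[z_A^{N_A}z_B^{N_B}\Delta\rho_w\big]=\sum_{r+q+d_A+d_B=n}\frac{n!\;\delta(r,q,d_A,d_B)}{r!\,q!\,d_A!\,d_B!}\,z_2^r\,z_A^{d_A}z_B^{d_B}.$$
Expand $(z_Az_B-z_2)^m$ into terms with $p$ factors $-z_2$ and $l=m-p$ factors $z_Az_B$. The two traces agree if
$$\delta=(1-\kappa^2)^r\sum_{p,l\ge0}\binom rp\binom qp(-\lambda^2)^p\binom{d_A}l\binom{d_B}l\kappa^{2l}\binom{p+l}p^{-1}.$$
For $l\ge1$ we have $\binom{p+l}p^{-1}=l\int_0^1u^p(1-u)^{l-1}du$. Hence $\rho_\kappa=\mathcal T(\Delta)$, for any number of channels, with
$$\delta=(1-\kappa^2)^r\Big[f_{r,q}(\lambda^2)+\sum_{l\ge1}\binom{d_A}l\binom{d_B}l\kappa^{2l}\,l\!\int_0^1(1-u)^{l-1}f_{r,q}(u\lambda^2)\,du\Big]. \tag{27}$$
If $\alpha\le\alpha_n^\star$, then $\delta\ge0$ by (26). Thus $\Delta$ is separable, and so is $\mathcal T(\Delta)$. ∎

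### Weak channels: proof of part (c)

We approximate $\rho(\boldsymbol\kappa)$ by a mixture of states with identical channels. These are separable with enough margin to absorb the error.

Fix $x$ with $x_0<x<j_0$ and put $\varepsilon=J_0(x)/2>0$. For a large integer $N$, let $k=x/N$ and $\lambda^2=k^2/(1-k^2)$. If $r+q\le N$, then
$$0\le\frac{(rq)^p}{p!^2}-\binom rp\binom qp\le\frac{p^2N^{2p-1}}{p!^2}.$$
Hence $f_{r,q}(z)=J_0(2\sqrt{rqz})+O(1/N)$, uniformly for $r+q\le N$ and $0\le z\le\lambda^2$. Here $2\sqrt{rqz}\le N\lambda\to x$, and $J_0$ decreases on $[0,j_0]$. Also $(1-k^2)^r\ge1-x^2/N$. For large $N$, Eq. (27) therefore gives $\delta\ge\varepsilon$, so that
$$\rho_k-\varepsilon1\ \text{ is separable for at most }N\text{ channels of coupling }k. \tag{28}$$
Fix such an $N$ that also satisfies $8x^2e^{2x}/N\le\varepsilon$, and set $\eta=(x-x_0)/N$.

Suppose that $\Theta\le x_0$ and all $\alpha_j\le\eta$. Then $\sum\kappa_j\le x_0$ and $\kappa_j\le\eta$. Distribute the channels among $N$ groups, always adding the next channel to the group with the smallest total coupling. Each group ends with total at most $x_0/N+\eta=k$.

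Independently in each group, select at most one channel, choosing $j$ with probability $\kappa_j/k$. Put $\kappa'_j=k$ for the selected channels and $\kappa'_j=0$ for the others. By (28), $\mathbb E\rho(\boldsymbol\kappa')-\varepsilon1$ is separable.

Call a pair $(I,J)$ *crowded* if $|I\cap\mathcal G|+|J\cap\mathcal G|\ge2$ for some group $\mathcal G$. For all other pairs, independence gives $\mathbb E\,\kappa'_I\kappa'_J=\kappa_I\kappa_J$. For any couplings whose group totals are at most $k$,
$$\sum_{\text{crowded}}\kappa_I\kappa_J\le N\,(e^{2k}-1-2k)\,e^{2k(N-1)}\le\frac{2x^2e^{2x}}N.$$
This bound applies to both $\boldsymbol\kappa$ and $\boldsymbol\kappa'$. Consequently
$$\mathcal E=\rho(\boldsymbol\kappa)-\mathbb E\rho(\boldsymbol\kappa')=\sum z_{IJ}\,E_{IJ}\otimes E_{JI},\qquad z_{IJ}\in\mathbb R,\quad\sum|z_{IJ}|\le\varepsilon/2.$$

We finish with the standard argument for separability near the identity [23]. Since $\mathcal E$ is Hermitian, each $E_{IJ}\otimes E_{JI}$ may be replaced by its Hermitian part. That part is a difference of two products $L\otimes L'$ of Hermitian contractions. For any such product,
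$$1\pm L\otimes L'=\tfrac12\big[(1+L)\otimes(1\pm L')+(1-L)\otimes(1\mp L')\big]$$
is separable. Hence $\mathcal E+\varepsilon1$ is separable. Adding $\mathbb E\rho(\boldsymbol\kappa')-\varepsilon1$ shows that $\rho(\boldsymbol\kappa)$ is separable. ∎

## IV. Critical temperature and optimal opacity

At energy $E$ the incoming state is $\Lambda(x_L1\oplus x_R1)$, where $x_{L,R}=e^{(\mu_{L,R}-E)/k_BT}$ and $\mu_L-\mu_R=eV$. The scattering matrix $\mathcal S$ turns it into $\Lambda(X)$ with $X=\mathcal S(x_L1\oplus x_R1)\mathcal S^\dagger$.

By the polar decomposition of $\mathcal S$, local unitaries reduce $X$ to uncoupled modes and $n$ blocks of size two. The $j$-th block has determinant $x_Lx_R$ and an off-diagonal entry of modulus $(x_L-x_R)\sqrt{\tau_j(1-\tau_j)}$. The tangent of its angle is this modulus divided by the square root of the determinant. This is Eq. (8).

*Proof of Corollary 3.* The angles (8) decrease with $T$ and increase with $\tau_j(1-\tau_j)$. They vanish as $T\to\infty$, and the separable operators form a closed set. Lemma 3 and Theorem 2(a) thus give the existence and monotonicity of $T_c$. Theorem 2(b) then gives (11).

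To prove (12), fix $x>0$ and set $k_BT=eV\mathcal A/x$. As $\mathcal A\to\infty$,
$$\max_j\tan\alpha_j\le\sinh\frac x{2\mathcal A}\to0,\qquad\sum_j\tan\alpha_j=2\mathcal A\sinh\frac x{2\mathcal A}\to x.$$
So $\Theta\to x$, uniformly in $n$ and the $\tau_j$. By parts (c) and (a) of Theorem 2, the state is eventually separable if $x<j_0$, and eventually entangled if $x>j_0$. ∎

*One non-ideal lead.* Let $\mathbf r_0$ be the $n\times n$ reflection block of the ideal cavity. Composing the cavity with the barrier, as in [9], gives the transmission matrix $\mathbf t$ with
$$\mathbf t^\dagger\mathbf t=(1-\gamma^2)\,(1+\mathrm i\gamma\mathbf r_0^\dagger)^{-1}(1-\mathbf r_0^\dagger\mathbf r_0)(1-\mathrm i\gamma\mathbf r_0)^{-1}.$$
For $n_R\ge n$ we have $\|\mathbf r_0\|<1$ almost surely. So all $\tau_j\to0$ as $\gamma\to1$, and $T_c\to0$ by (8) and Theorem 2(a).

For $n_R\to\infty$, the mean of $\operatorname{tr}\mathbf r_0^\dagger\mathbf r_0$ is $O(n^2/n_R)$ in both ensembles. So every $\tau_j\to1-\gamma^2$ in probability. By monotonicity, $T_c$ lies between the critical temperatures of $n$ identical channels with the smallest and the largest of the values $\tau_j(1-\tau_j)$. Theorem 2(b) now gives (13).

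*Two non-ideal leads.* The inequality $\Theta\le2\mathcal A\sinh(eV/2k_BT)$ shows that $T_c$ is bounded when $\mathcal A$ is bounded. Together with (12) and $\mathcal A\le n/2$, this gives
$$\frac{k_BT_c}{eV}=\frac{\mathcal A}{j_0}+o(n),$$
uniformly in the transmission eigenvalues. The mean of $T_c/n$ is therefore determined, as $n\to\infty$, by the mean eigenvalue density.

For two identical $n$-channel contacts of transparency $\Gamma=1-\gamma^2$, Brouwer and Beenakker [18] found the large-$n$ density per channel
$$\varrho(\tau)=\frac{\Gamma(2-\Gamma)}{\pi\,[\Gamma^2+4(1-\Gamma)\tau]\sqrt{\tau(1-\tau)}},\qquad0<\tau<1.$$
It follows that
$$\frac{\overline{\mathcal A}}n\to\frac{\Gamma(2-\Gamma)}{2\pi(1-\Gamma)}\ln\frac{2-\Gamma}\Gamma=\frac{(1-\gamma^4)\operatorname{artanh}(\gamma^2)}{\pi\gamma^2},$$
which proves (14). The last expression equals $\frac1\pi\big[1-\sum_{m\ge1}2\gamma^{4m}/(4m^2-1)\big]$, so it decreases with $\gamma$.
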